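# How Long Can a Nearly Uniform Markov Source Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a stationary Markov source has order $d-1$ and that the joint density of $d$ consecutive symbols is everywhere within $\delta$ of the uniform density. It is shown that the longest possible mixing time grows like a power of $d$ strictly greater than one, however small $\delta$ may be. The excess in the exponent is $\delta^2$, up to powers of $\log(1/\delta)$. The same power governs the largest ratio of the Kullback-Leibler error in the joint density to the per symbol redundancy caused by that error. The slowly mixing sources can be taken on eight letters, or in Yu's Lipschitz class with constant $d^{5/2}$.

*Key Words and Phrases:* Markov source, redundancy, density estimation, mixing time, maximal correlation.

*AMS subject classifications.* Primary 60J05, 94A29; secondary 62G07.

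## 1. Introduction

Let $J=[-1/2,1/2]$ and $d\ge2$. A positive density $f$ on $J^d$ whose first and last $(d-1)$-dimensional marginals are the same function $\bar f$ generates a stationary Markov source $(X_t)$, with states $Z_t=(X_{t-d+2},\dots,X_t)$.

**Definition.** For two such densities put
$$K(g,f)=\int g\log(g/f),\qquad R(g,f)=K(g,f)-K(\bar g,\bar f).$$
The **mixing time** $\tau(f)$ is the least $n$ for which the maximal correlation between $Z_0$ and $Z_n$ is at most $1/2$.

When $g$ is true, $K$ is the error of $f$ as a density estimate. The code designed for $f$ has expected redundancy
$$K(g,f)+(n-d)R(g,f)\tag{1.1}$$
on $n\ge d$ symbols, so $R$ is its limiting per symbol redundancy. For iid sources $K=dR$.

Yu (1992) obtained minimax lower bounds for both losses over Lipschitz classes of growing order. She observed that redundancy is no longer accumulated estimation error for Markov sources, and asked how much dependence is admitted when the Lipschitz constant is raised to $d^{5/2}$. The densities in her hypercube subclass satisfy a bound $|f-1|\le\delta<1$ which does not deteriorate with $d$. We ask what this bound alone implies. If every window of length $d$ is nearly uniform, must the source forget its past within a bounded number of windows, and must $K=O(dR)$?

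Existing methods leave a wide gap. Doeblin's argument (Doob, 1953), which Yu invokes, bounds $\tau$ by an exponential in $d$. That order is attained if only the transition density is assumed nearly uniform, by majority rules of the kind used by Bramson and Kalikow (1993). Under our assumption, a comparison in the manner of Diaconis and Saloff-Coste (1993) gives $O(d^2)$, while the hypercube sources have $\tau=O(d)$; see the Remark in Section 3.

Write $\mathcal N_d(\delta)$ for the class of the above densities with $|f-1|\le\delta$, and let $\ell=\lceil\log(1/\delta)\rceil$. We prove that for small $\delta$ and all $d\ge d_0(\delta)$, both $\sup\tau(f)$ and $\sup_{g\ne f}K(g,f)/R(g,f)$ over this class lie between
$$d^{\,1+\delta^2/\ell^{C}}\quad\text{and}\quad d^{\,1+C\delta^2\ell^2}.\tag{1.2}$$
Thus both questions have a negative answer, and neither $d$ nor $d^2$ is the true order.

Two earlier phenomena are related. Boczkowski, Peres and Sousi (2018) showed that changing the holding probabilities of a walk on two glued directed cycles can change the exponent of its mixing time. In Steklov's problem, orthogonal polynomials for a nearly constant weight can grow like a small power of the degree; see Denisov (2018). The latter is a linear counterpart of our question, and it suggested the rotation used in Lemma 1. A bound on a covariance matrix gives no pointwise bound on a joint density, however, and most of our construction is devoted to securing one.

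Section 2 constructs the slowly mixing sources. Section 3 derives both bounds in (1.2), and Section 4 is a short discussion. The lemmas are proved in the Appendix. Throughout, $C$ and $c$ are positive absolute constants, and $\delta$ is sufficiently small unless stated otherwise.

## 2. Slowly Mixing Sources in the Nearly Uniform Class

We store a number in many registers and rewrite the registers one at a time. The aim is to disturb the number very little while their joint density stays close to one. Note that $\delta$ is smaller than any fixed power of $1/\ell$, and $e^{-c\ell^2}$ is smaller than any fixed power of $\delta$. The integer $m$ below is a fixed large power of $\ell$, chosen in the proof of Lemma 1. There are four steps.

**1. Units, tasks and transfers**

A *value* is a point $v=(a,\chi)\in\mathbb R\times[0,1]$; one may think of $\chi$ as the reliability of $a$. Put
$$\Gamma=\{|a|\le2\ell,\ \chi\ge1/3\},\qquad\Gamma_0=\{|a|<\ell/2,\ \chi>2/3\}.$$
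Let dist be the path pseudometric in which Euclidean length has weight $1$ on $\Gamma_0$, weight $m$ on $\Gamma\setminus\Gamma_0$, and weight $0$ off $\Gamma$.

A *unit* consists of finitely many independent standard normal *registers*, a value $V$ which is a function of them, and a *schedule* $i_1,\dots,i_L$ listing every register at least once. We require that the law $\mu$ of $V$ have the form $e^{-a^2/2}da\,\nu(d\chi)$ on $\Gamma$, and that $\mu(\Gamma_0^c)\le\ell^{-4}$. The unit is *clean* if $\mu(\Gamma_0^c)\le\delta^{10}$.

A *task* is a pair $(p,T)$. Here $p$ is a $C^1$ function of the value, constant off $\Gamma$, and $T(a,\chi)=(a+\xi(a,\chi),\chi)$, where $\xi\in C^2$ vanishes off $\Gamma$. Its *level* $x=\int p\,d\mu-1$ must lie in $(-\delta,\delta)$. Put $z=z(x)=1-x^2/\delta^2$. The task has *size* $s$ if
$$\|\xi\|_{C^2}\le s\delta z/100,\qquad|\nabla p|\le m^3s\delta z,$$
where $C^k$ norms are maxima over partial derivatives. Define $q$ by $q\mu=T_*(p\mu)$. For $s\le1$, both $p$ and $q$ are within $m^4s\delta z$ of $1+x$.

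A *transfer* for the task is a sequence of positive functions $\pi_t$ and values $V_t$, $0\le t\le L$, depending on the registers, with two properties:

- $(\pi_0,V_0)=(p(V),V)$ and $(\pi_L,V_L)=(q(V),T^{-1}V)$.
- For every setting of the registers other than $i_t$, the normal law of register $i_t$ weighted by $\pi_{t-1}$ has the same image under $V_{t-1}$ as the normal law weighted by $\pi_t$ has under $V_t$.

Its *energy* is $\sum_{t\ge1}E\,\mathrm{dist}(V_t,V_t')^2$, where $V_t'$ is obtained by resampling register $i_t$. Expectations in this section are unweighted. A unit has *bound* $(s,\beta)$ if every task of size $s$ has a transfer with $|\pi_t-1|\le\delta$ and energy at most $\beta(x)$. All our transfers are explicit and depend measurably on the task.

A single register $a$, with $V=(a,1)$ and $L=1$, has bound $(\delta,\ell^C)$, because $\delta-|x|\ge\delta z/2$.

**2. Combining units**

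Take $M$ independent copies of a unit, called children, with values $v_1,\dots,v_M$. Let the new value $V$ be a function of these. A *plan* for $(p,T)$ is a sequence of bijections $\Theta_0=\mathrm{id},\Theta_1,\dots,\Theta_k$ of the space of children's values such that $V\circ\Theta_k=T\circ V$ and $\Theta_k$ carries $p(V)\mu^M$ to $q(V)\mu^M$. The $r$th *move* $\Theta_r\Theta_{r-1}^{-1}$ may alter only the $a$-coordinate of one child. The order of the children is fixed in advance and includes them all.

Let $p_r$ be the density of the image of $p(V)\mu^M$ under $\Theta_{r-1}$. With the other children frozen, $p_r$ and the $r$th move form a task for the moving child. Let $x_r$ be its level. Let $w_r$ be the squared Lipschitz constant, for dist, of $V\circ\Theta_{r-1}^{-1}$ as a function of that child.

Suppose that the children have bound $(s,\beta)$ and that all these tasks have size $s$. Concatenate their transfers, substituting the moving child's $V_t$ into $V\circ\Theta_{r-1}^{-1}$. The result is a transfer for $(p,T)$ with $|\pi_t-1|\le\delta$ and
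$$\text{energy}\le\sum_rE[w_r\beta(x_r)].\tag{2.1}$$
Conservation of mass gives $Ex_r=x$.

**3. Averaging and resetting**

The first combination reduces the energy slightly, but lets the level diffuse towards $\pm\delta$.

**Lemma 1** There is an absolute constant $C_1$ with the following property. Let $\lambda\ge\ell\ge k\ge0$ and $\delta^2\le s\le\ell^{-C_1}/\lambda$, and let $\beta$ be a constant multiple of $z^{-\lambda}e^{-kz}$. Then $3m$ copies of a unit with bound $(s/2,\beta)$ can be combined, using $3m$ moves, into a clean unit with bound $(s,\ell^{C_1}\beta)$. If the copies are clean, the new unit has bound
$$\big(s,\ \beta\exp\{-s\delta z/2+\ell^{C_1}\lambda^2s^2\}\big).$$

The second combination pushes the level back. It exchanges mass with an event on which the value is off $\Gamma$, where errors cost nothing.

**Lemma 2** There are $\lambda\ge\ell$, $n$ and $s_0\le\ell^{-C_1}/\lambda$, with $\lambda,n,1/s_0\le\ell^C$, such that the following holds for every constant $\beta_0$. Any $n+1$ copies of a clean unit with bound $(s_0,\beta_0z^{-\lambda}e^{-\ell z/2})$ can be combined, using $2n+1$ moves, into a unit with bound $(\delta,\ell^{-C_1-1}\beta_0z^{-\lambda})$.

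Start from a unit with bound $(\delta,\beta_0z^{-\lambda})$, and put $s=\delta\ell^{-C_1-1}\lambda^{-2}$. Apply Lemma 1 once to get a clean unit, and then $\lceil\ell/(s\delta)\rceil$ more times with the same $s$. This gives the bound
$$(s,\ e^2\ell^{C_1}\beta_0z^{-\lambda}e^{-\ell z/2}).$$
Another $O(\ell)$ applications, doubling the size each time until it reaches $s_0$, cost at most a factor $e$. Lemma 2 then gives the bound $(\delta,\beta_0z^{-\lambda}/2)$.

This round halves $\beta_0$ and multiplies the schedule length by a number $L_*\le\exp(\ell^C/\delta^2)$. Iterate it, starting from a single register. For every power $L$ of $L_*$, the task $(1,\mathrm{id})$ then has a transfer of length $L$, with $|\pi_t-1|\le\delta$ and energy
$$\mathcal E\le\ell^CL^{-2\gamma},\qquad\gamma=\delta^2/\ell^C.\tag{2.2}$$

**4. From registers to a stationary source**

Each register is split between a recent symbol and an old one. It is then visible in the sliding window for exactly its scheduled lifetime.

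**Lemma 3** Suppose that $(1,\mathrm{id})$ has a transfer of length $L\ge L_0(\delta)$, with $|\pi_t-1|\le\delta$ and energy $\mathcal E\le\delta^3$. For every $d\ge L\log^4L$ there are $f,g\in\mathcal N_d(3\delta)$, constant on the cells of the grid of side $1/8$, such that
$$K(g,f)\ge c\delta^2,\qquad R(g,f)\le C(\mathcal E+L^{-1})/L.$$

## 3. Bounds on the Mixing Time and on the Ratio of the Two Losses

The mixing time controls the ratio of the losses.

**Lemma 4** For $f,g\in\mathcal N_d(\delta)$ we have $K(g,f)\le C\tau(f)R(g,f)$.

It therefore suffices to bound $\tau$ from above and $K/R$ from below. Fix $f\in\mathcal N_d(\delta)$. Let $E$ refer to its source and $E_0$ to iid uniform symbols. Put $A_j=X_{j-d+1}$ and $B_j=X_j$ for $1\le j<d$, and let
$$\mathcal G_{s,t}=\sigma(B_1,\dots,B_s,A_{t+1},\dots,A_{d-1}),\qquad0\le s\le t<d.$$
Thus $\mathcal G_{t,t}=\sigma(Z_t)$. If $F$ is a square integrable function of $Z_{d-1}$, then $F_t=E[F\mid Z_t]$ is a martingale by the Markov property. Define
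$$W(s,t)=E_0\mathrm{Var}_0(F_s\mid\mathcal G_{s,t})+E_0\mathrm{Var}_0(F_t\mid\mathcal G_{s,t}).$$

One bisection of an interval can reduce the total $W$ by a fraction of order $\delta$. The next lemma says that nearly $\delta^{-2}$ successive bisections still lose only a constant factor.

**Lemma 5** Let $N\ge2$ be a power of two with $\delta\sqrt N\log N\le c$. For $t_0\le t_1\le\dots\le t_{2^N}$,
$$W(t_0,t_{2^N})\le4\sum_jW(t_{j-1},t_j).$$

Under $E_0$, the variables $F_{t-1}$ and $F_t$ are independent given $\mathcal G_{t-1,t}$. Together they involve only $d$ consecutive symbols. Hence
$$W(t-1,t)\le E_0(F_t-F_{t-1})^2\le2E(F_t-F_{t-1})^2.$$
Applying Lemma 5 at $\lceil N^{-1}\log_2d\rceil$ nested scales, we obtain
$$\mathrm{Var}\,F\le2W(0,d-1)\le16d^{2/N}\sum_tE(F_t-F_{t-1})^2=16d^{2/N}(\mathrm{Var}\,F-\mathrm{Var}\,F_0).$$
So the squared maximal correlation at lag $d-1$ is at most $1-d^{-2/N}/16$. Maximal correlations of a Markov chain are submultiplicative. Taking $N$ as large as permitted proves

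**Theorem 1** For all $d\ge2$ and $f,g\in\mathcal N_d(\delta)$,
$$\tau(f)\le Cd^{\,1+C\delta^2\ell^2},\qquad K(g,f)\le Cd^{\,1+C\delta^2\ell^2}R(g,f).\qquad\square$$

*Remark:* For any $\delta<1$, the inequality $\mathrm{Var}_0F\le E_0(F-F_0)^2\le d\sum_tE_0(F_t-F_{t-1})^2$ gives $\tau\le Cd^2/(1-\delta)$. If $\bar f\equiv1$, as in Yu's hypercube, the terms $D_k$ in the proof of Lemma 5 vanish. The lemma then holds for all $N$ with $1$ in place of $4$, and $\tau\le Cd/(1-\delta)$ whatever the Lipschitz constant.

For the lower bound, let $L$ be the largest power of $L_*$ with $L\log^4L\le d$. Then $L=d^{1-o(1)}$ as $d\to\infty$. By (2.2) and Lemma 3 there is a pair with $K\ge c\delta^2$ and $R\le d^{-1-2\gamma+o(1)}$.

Now add independent $N(0,d^{-5})$ noise, modulo one, to each coordinate of both densities. This preserves $\mathcal N_d(3\delta)$. Differentiating the Gaussian kernel bounds every unit directional derivative by $3\delta d^{5/2}$. The noise changes the grid cell with probability $O(d^{-3/2})$. Hence the densities change by $O(d^{-3/2})$ in $L^1$, and $K$ and $R$ change by the same order. Replacing $\delta$ by $\delta/3$, we have

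**Theorem 2** Let $\gamma=\delta^2/\ell^C$, with $C$ a sufficiently large absolute constant. For every $d\ge d_0(\delta)$ there are $f,g\in\mathcal N_d(\delta)$, Lipschitz with constant $d^{5/2}$, such that
$$K(g,f)\ge c\delta^2,\qquad K(g,f)\ge d^{1+\gamma}R(g,f),\qquad\tau(f)\ge d^{1+\gamma}.$$
The same inequalities hold for a pair of sources on eight letters, with densities taken relative to the uniform law. $\square$

By (1.1), the first $d^{1+\gamma}$ symbols carry at most twice the divergence of the first $d$, which is $O(\delta^2)$. The squared Hellinger distance between $f$ and $g$ is at least $c\delta^2$. Le Cam's two-point argument gives

**Corollary 1** For this pair and $n\le d^{1+\gamma}$, every estimator of the joint density based on $X_1,\dots,X_n$ has expected Kullback-Leibler error at least $c\delta^2$ under one of the two sources. $\square$

By contrast, $O(\delta^{-2})$ independent $d$-tuples distinguish the two with any fixed confidence.

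## 4. Discussion

Within the class of Yu's Corollary 2, and arbitrarily close to the uniform density, there are sources whose memory exceeds that of every hypercube source by a power of $d$. The uniform lower order marginals, which make her calculations possible, remove this effect. On eight letters, Theorem 2 says that an arbitrarily small Eulerian change in the edge weights of the de Bruijn graph can change the exponent of its mixing time.

The exponent is determined only up to powers of $\log(1/\delta)$, and only for small $\delta$. Our $d_0(\delta)$ is very large. Theorem 1 concerns maximal correlation, and we do not claim it for $\beta$- or $\phi$-mixing. We also do not know whether Theorem 2 holds with a Lipschitz constant independent of $d$.

## Appendix

Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

**Proof of Lemma 1:** (i) *A normal coordinate for a block of $m$ children.* Put
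$$\zeta(v)=\eta(a/\ell)\eta(3-3\chi),\qquad h=a\zeta-\partial_a\zeta.$$
The field $\zeta\partial_a$ has divergence $-h$ relative to $\mu$. Hence $Eh=0$ and $Eh^2=E\zeta\partial_ah=1+O(\ell^{-4})$. Let $\Phi_u$ move every child along this field for time $u/\sqrt m$, and put
$$S=m^{-1/2}\sum h(v_i),\qquad\kappa=m^{-1}\sum(\zeta\partial_ah)(v_i).$$
Along the flow, $\dot S=\kappa$ and $|\dot\kappa|\le Cm^{-1/2}$. Assume $m\ge\ell^{20}$.

Each point of $\mathcal U=\{|S|<5\ell,\ |\kappa-1|<3\ell^{-3}\}$ is uniquely of the form $\Phi_to$ with $S(o)=0$ and $|t|<6\ell$. For $|u|\le7\ell$,
$$\Lambda(u):=\int_0^uS(\Phi_{u'}o)\,du'=u^2/2+O(1/\ell).$$
By the divergence formula, the conditional density of $t$ given $o$ is proportional to $e^{-\Lambda(t)}$. Let
$$G(t)=\log\Big(\int_{-7\ell}^te^{-\Lambda}\Big/\int_t^{7\ell}e^{-\Lambda}\Big),$$
and let $G_0$ be the same expression with $u^2/2$ in place of $\Lambda$. Define
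$$Y=G_0^{-1}(G(t)),\qquad\sigma=\eta(\ell^3(\kappa(o)-1)).$$
We have $G=G_0+O(1/\ell)$, and both functions have derivative in $[c,C\ell]$ on $|t|\le7\ell-1$. Thus $|Y-t|\le1$. On $\{\sigma>0,\ |Y|\le4\ell\}$, the measure $\mu^m$ is exactly a product $e^{-Y^2/2}dY\,\nu'(do)$.

Call a function of the block and of boundedly many real parameters *tame* if its partial derivatives of each fixed order are $O(\ell^C)$, and are $O(\ell^Cm^{-1/2})$ whenever a derivative falls on the block. Here $C$ must not depend on $m$.

The functions $S\circ\Phi_u$ and $\kappa\circ\Phi_u$ are tame on $\mathcal U$ for $|u|\le13\ell$. By implicit differentiation, so are $t$, $\Lambda$ and $\sigma$. Derivatives of $G$ are polynomials in derivatives of $\Lambda$, weighted averages of their products, and the two ratios $e^{-\Lambda(t)}/\int e^{-\Lambda}$, which are $O(\ell)$. Hence $Y$ is tame, and so is the flow time needed to reach a prescribed $Y\in[-4\ell,4\ell]$.

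(ii) *The new unit and its plan.* Take three blocks. Now write $Y=(Y_1,Y_2,Y_3)$, and let $Y^\perp$ be its component orthogonal to $\mathbf e=(1,1,1)/\sqrt3$. Define
$$V=\big(\mathbf e\cdot Y,\ \sigma_1\sigma_2\sigma_3\,\eta(|Y^\perp|/\ell)\big)$$
on $\mathcal U^3$, and $V=(0,0)$ elsewhere. The event $V\in\Gamma$ forces $|Y|<3\ell$, and it is a closed set contained in $\mathcal U^3$. By (i), the law of $V$ has the required form on $\Gamma$.

By the inequalities of Bernstein and Hoeffding, all three blocks have $|S|\le\ell/20$ and $|\kappa-1|\le\ell^{-3}/2$, except with probability $e^{-c\ell^2}$. In that case $V\in\Gamma_0$, so the unit is clean.

Given a task of size $s$, put $\epsilon=s\delta z(x)$. Let $\mathsf A$ be the skew-symmetric matrix with $\mathsf A_{12}=\mathsf A_{23}=\mathsf A_{31}=1$, so that $\mathsf A\mathbf e=0$. On $\{V\in\Gamma\}$, move the blocks along their flows so that
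$$Y\longmapsto e^{\epsilon\zeta(V)\mathsf A}\,Y+\xi(V)\mathbf e.\tag{A.1}$$
Elsewhere do nothing. This map fixes the base points $o$, rotates $Y^\perp$, and applies $T$ to $V$. It therefore carries $p(V)\mu^{3m}$ to $q(V)\mu^{3m}$.

Write the map as $a_i\mapsto a_i+\Xi_i$. The function $\Xi_i$ vanishes for $v_i\notin\Gamma$. Also, $V$ and all the $\Xi_j$ are constant in $v_i$ off $\Gamma$. By tameness, the first partial derivatives of $V$ on $\mathcal U^3$ are at most $\ell^Cm^{-1/2}$, and $\|\Xi_i\|_{C^2}\le\ell^Cm^{-1/2}\epsilon$. We now fix $m$ as a power of $\ell$ so large that $\ell^Cm^{-1/2}\le m^{-1/3}$.

Number the children block by block, and let $\Theta_r$ add $\Xi_i$ to $a_i$ for $i\le r$ only. This is a bijection. Both it and its inverse are within $m^C\epsilon\le\sqrt\delta$ of the identity in $C^2$. Its Jacobian relative to $\mu^{3m}$ is
$$\det(\partial\Theta_r/\partial a)\exp\Big\{-\sum_{i\le r}(a_i\Xi_i+\Xi_i^2/2)\Big\}=1+O(m^2\epsilon)\quad\text{in }C^1.$$
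The $r$th child's task therefore has displacement $O(m^{-1/3}\epsilon)$ in $C^2$, density gradient $O(m^{8/3}\epsilon)$, and $|x_r-x|\le m^5\epsilon$. For large $C_1$ we have $z(x_r)\ge z(x)/2$, so this task has size $s/2$.

(iii) *The energy.* We have $|\beta'|\le C\lambda\beta/(\delta z)$ and $|\beta''|\le C\lambda^2\beta/(\delta z)^2$. Since $Ex_r=x$, it follows that
$$\beta(x_r)\le2\beta(x),\qquad E\beta(x_r)\le(1+Cm^{10}\lambda^2s^2)\beta(x).\tag{A.2}$$
Always $w_r\le m^2$, so (2.1) gives the first assertion.

Suppose now that the children are clean. Except with probability $\delta^9$, all frozen children lie in $\Gamma_0$, and their contribution to each $S$ is at most $\ell/20$ in absolute value. Then $V\circ\Theta_{r-1}^{-1}\in\Gamma_0$ for every $v_r$. At $v_r\in\Gamma\setminus\Gamma_0$, its local Lipschitz constant for dist is $O(m^{-4/3})$.

At $v_r\in\Gamma_0$ all cutoffs equal one. In that case $Y_j$ is the normalized sum of the $a_i$ in block $j$, and $V=((3m)^{-1/2}\sum a_i,\,1)$. If $i$ is in block $j$ and $i'$ is in block $j'$, then (A.1) gives
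$$\partial\Xi_i/\partial a_{i'}=m^{-1}\big(\epsilon\mathsf A_{jj'}+\partial_a\xi/3+O(\epsilon^2)\big).$$
For $r$ in block $j'$, the local Lipschitz constant is consequently at most
$$(3m)^{-1/2}\Big(1-\epsilon\sum_{j<j'}\mathsf A_{jj'}+\epsilon/100+O(\epsilon^2)\Big).$$
The inner sum is $0,1,0$ for $j'=1,2,3$. The squares of these deterministic bounds therefore add up to at most $1-\epsilon/2$. The exceptional events contribute at most $6m^3\delta^9\beta(x)\le s^2\beta(x)$ to (2.1). With (A.2), this proves the second assertion. $\square$

**Proof of Lemma 2:** Put $\tilde\zeta=c\,\eta(a)\eta(3-3\chi)$ and $\tilde h=a\tilde\zeta-\partial_a\tilde\zeta$, with $c$ chosen so that $|\tilde h|\le1$. For every unit, $E\tilde h=0$ and $E\tilde h^2\ge3\alpha$, where $\alpha>0$ is absolute.

Call the children $v_0=(a,\chi_0),v_1,\dots,v_n$. Let $b^2=C_2\log\ell$, with $C_2$ a large constant, and put
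$$S_r=n^{-1/2}\sum_{i>r}\tilde h(v_i),\qquad Q_r=n^{-1}\sum_{i>r}\tilde h(v_i)^2,$$
$$U(S,Q)=(2-Q)^{-1/2}\exp\Big\{-\frac{(S-b)^2}{4-2Q}\Big\},\qquad u_r=U(S_r,Q_r)\in(0,1].$$
Here $u_n=2^{-1/2}e^{-b^2/4}$ is a constant. Set $\lambda=\ell/u_n$. Take $n$ to be a power of $\ell$ so large that $s_0:=\ell n^{-1/2}\le\ell^{-C_1}/\lambda$.

For $0\le Q\le1$, the derivatives of $U$ are bounded independently of $b$, and $\partial_QU+\frac12\partial_S^2U=0$. Taylor's formula gives, in $C^1$,
$$u_{r-1}-u_r=n^{-1/2}\partial_SU(S_r,Q_r)\,\tilde h(v_r)+O(n^{-3/2}).\tag{A.3}$$

Define
$$\psi=\eta\big(16S_0/(\alpha b)\big)\big(1-\eta(Q_0/\alpha)\big),\qquad V=(a,\chi_0\psi).$$
Hoeffding's inequality gives $P(\psi\ne1)\le3e^{-cb^2}$. Since $\psi$ is independent of $v_0$, this defines a unit. Where $\psi>0$ we have $|S_0|\le\alpha b/8$ and $Q_0\ge\alpha$, and hence
$$u_0\le2u_ne^{-\alpha b^2/16}\le1/\lambda.\tag{A.4}$$

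Consider a task of size $\delta$ and level $x$. Put $\theta=0$ if $|x|\le\delta/2$, and $\theta=\mathrm{sign}(x)\,\delta z/10$ otherwise. The plan has three parts.

1. For $r=1,\dots,n$, move $v_r$ along $\tilde\zeta\partial_a$ for time $\theta n^{-1/2}\partial_SU(S_r,Q_r)$.
2. Add $\xi(a,\chi_0\psi)$ to $a$, with $\psi$ evaluated at the starting configuration.
3. Undo the first $n$ moves in reverse order.

The net effect is to apply $T$ to $V$ with the correct Jacobian. All intermediate maps and their inverses are within $\ell^C\delta$ of the identity in $C^1$.

Flowing for time $t$ multiplies a density by $\exp\{t\tilde h+O(t^2)\}$. By (A.3), when exactly $v_1,\dots,v_r$ among the last $n$ children are displaced, the density is
$$1+x+\theta(u_0-u_r)+O(\delta zn^{-1/2}).\tag{A.5}$$
Here the $u$'s are evaluated at the starting configuration. The first partial derivatives of this density are $O(\delta zn^{-1/2})$, and so is the $C^2$ norm of each child's displacement.

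If $\theta\ne0$, the corresponding child level $x'$ satisfies
$$z(x')/z(x)\ge1+u_r/20-u_0/5-Cn^{-1/2}.\tag{A.6}$$
If $\theta=0$, the ratio is $1+O(n^{-1/2})$. In either case it exceeds $1/2$, so all the children's tasks have size $s_0$.

The weight in (2.1) is at most $Cm^2$ for $v_0$, and at most $Cm^2/n$ for each other move. If $\theta=0$, then $z(x')\ge1/2$, and the energy is at most $Cm^2e^{-\ell/4}\beta_0z^{-\lambda}$.

Suppose $\theta\neq0$. The weight of $v_0$ vanishes unless $\psi>0$. In that case (A.4) and (A.6), with $r=n$, give
$$z(x')^{-\lambda}\le(1+u_n/40)^{-\lambda}z^{-\lambda}\le e^{-c\ell}z^{-\lambda}.$$
The weight of any other move vanishes unless $0<\psi<1$ for some value of the moving child. This requires the sums over the frozen children to satisfy $|S_0|\ge\alpha b/20$ or $Q_0\le5\alpha/2$, which has probability at most $3e^{-cb^2}$. When the weight is nonzero, (A.4), (A.6) and $u_r>0$ give $z(x')^{-\lambda}\le Cz^{-\lambda}$.

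The energy is thus at most $Cm^2(e^{-c\ell}+e^{-cb^2})\beta_0z^{-\lambda}$. The constants here do not depend on $C_2$, so a large $C_2$ completes the proof. $\square$

**Proof of Lemma 3:** Put $\pi_t'=\pi_t(1+\delta\tilde h(V_t))$, and let $E_i$ average over register $i$. The sequences $\pi$ and $\pi'$ consist of probability densities, and both satisfy
$$E_{i_t}\pi_t=E_{i_t}\pi_{t-1},\qquad\pi_L=\pi_0.$$
Call such a pair a *cycle*, and define its *cost* as
$$\sum_t\big[K(\pi_t',\pi_t)-K(E_{i_t}\pi_t',E_{i_t}\pi_t)\big].$$
Each term is bounded by a constant times an expected conditional variance of $\tilde h(V_t)$. Since $\tilde h$ is $C$-Lipschitz for dist, our cycle has cost at most $C\mathcal E$. Also $K(\pi_0',\pi_0)\ge c\delta^2$. In any cycle, $K(\pi_t',\pi_t)$ varies by at most the cost, because averaging can only decrease it.

(i) *Reduction to bits.* Choose $N=2^k\in[L^{10},2L^{10})$. Replace the law of each register by the uniform law on $N$ independent samples from it.

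There are at most $4LN^L$ one-register averages in the cycle equations. By Hoeffding's inequality, each changes by more than $L^{-4}$ with probability at most $2e^{-cL^2}$. By the bounded differences inequality, the same event for each of the $O(L)$ integrals defining the masses and divergences has probability at most $2e^{-cL}$. Fix samples for which none of these events occurs.

The defects $e_t=E_{i_t}(\pi_t-\pi_{t-1})$ are now at most $2L^{-4}$, and their means sum to zero. Solve $c_t=E_{i_t}c_{t-1}+e_t$ from $c_0=0$, and then solve it again from the resulting $c_L$. The second solution is periodic, because $E_{i_L}\cdots E_{i_1}$ is the full mean. It satisfies $|c_t|\le4L^{-3}$.

Subtract $c_t$ and a normalizing constant from $\pi_t$, and treat $\pi'$ in the same way. We obtain an exact cycle whose cost has changed by $O(L^{-2})$.

Regard each register as $k$ bits and replace step $t$ by $2k$ steps. The first $k$ average the bits of register $i_t$ out of $\pi_{t-1}$, one at a time. The last $k$ reach $\pi_t$ by removing the averages from $E_{i_t}\pi_t$, one at a time. Do the same for $\pi'$. By telescoping, the cost is unchanged. The new length is $L'=2kL$.

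(ii) *A stationary clock.* A uniform symbol $X_t$ supplies three independent fair bits $y_t,b_t,b_t'$. Choose $j$ with $2L'\le2^j<4L'$. Call $t$ a *mark* if the word $0^{j-1}1$ ends at position $t-\lfloor d/2\rfloor$ of $y$, and at none of the preceding $L'-1$ positions.

Marks are at least $L'$ apart, and each time is a mark with probability between $1/(8L')$ and $1/L'$. Stretches at distance $3L'$ are independent. So a stretch of length $H=\lceil L'\log^2L'\rceil$ has no mark with probability at most $e^{-c\log^2L'}$.

Run the cycle during the $L'$ times following each mark. If two consecutive marks are more than $H$ apart, insert two further runs of the schedule:

- Immediately after the first cycle, average both functions over each scheduled register in turn. This ends at $(1,1)$.
- Immediately before the second cycle, use $E_{i_{r+1}}\cdots E_{i_{L'}}(\pi_0,\pi_0')$ at step $r$.

At all remaining times, keep the pair unchanged and update no register.

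(iii) *The densities.* If $\sigma\le t<\sigma'$ are successive update times of a register, give it at time $t$ the value
$$b_\sigma+b'_{\sigma'-d}\pmod2.$$
Given $y$, the registers at time $t$ are independent fair bits. The pair of functions in use at time $t$ depends only on registers with $\sigma'-\sigma\le2H$. That pair, and the update times of those registers, are determined by the $y$'s within $5H$ of $t-\lfloor d/2\rfloor$.

Since $d\ge20H$, evaluating the pair defines densities $f,g$ of $(X_{t-d+1},\dots,X_t)$, the same for every $t$. Both are within $3\delta$ of one.

Integrating $X_t$ out of the functions at time $t$ averages over the register updated at $t$, if there is one. Integrating $X_{t-d}$ out of the functions at time $t-1$ averages over the same register. The cycle equations therefore say that the first and last marginals agree. Thus $f,g\in\mathcal N_d(3\delta)$.

Time $t$ lies in a cycle with probability at least $1/8$, so $K(g,f)\ge c\delta^2$. Finally, $R(g,f)$ is the expected cost of the step taken at time $t$. This is at most $C(\mathcal E+L^{-2})/L'+CL'e^{-c\log^2L'}$. $\square$

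**Proof of Lemma 4:** We use the forward and backward decomposition of Lyons and Zheng (1988). Work under $f$, and put
$$\phi_t=(g/f)(X_{t-d+1},\dots,X_t),\qquad\bar\phi_t=(\bar g/\bar f)(Z_t).$$
The $\phi_t-\bar\phi_{t-1}$ are martingale differences, and the $\phi_t-\bar\phi_t$ are reversed martingale differences. Both have second moment at most $CR$, by strong convexity of $u\log u$ on $[1/2,2]$. Subtracting their sums gives $E(\bar\phi_n-\bar\phi_0)^2\le CnR$. At $n=\tau(f)$ the left side is at least $\mathrm{Var}\,\bar\phi_0\ge K(\bar g,\bar f)=K-R$. $\square$

**Proof of Lemma 5:** The notation of Section 2 is not used here. Merge the symbols indexed by $(t_{j-1},t_j]$ into single, possibly empty, symbols $A_j$ and $B_j$. We may then write $t_j=j$, with the symbols common to all windows included in every $\sigma$-field. Let $\pi_{s,t}$ be the density of the source on $\mathcal G_{s,t}$, so that $|\pi_{s,t}-1|\le\delta$. All norms refer to $E_0$.

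Consider the Hilbert space of sequences $\psi=(u_j,v_j)_{j\le2^N}$, with squared norm $\sum(\|u_j\|^2+\|v_j\|^2)$. We require that $u_j$ be $\mathcal G_{j-1,j-1}$-measurable, that $v_j$ be $\mathcal G_{j,j}$-measurable, and that both have zero $E_0$-mean given $\mathcal G_{j-1,j}$.

Generation $k$ consists of the $2^k$ dyadic intervals of length $2^{N-k}$. For $j$ in such an interval $(s,t]$, let $\Pi_k$ replace $u_j$ by $E_0[u_j|\mathcal G_{s,j-1}]$ and $v_j$ by $E_0[v_j|\mathcal G_{j,t}]$. The $\Pi_k$ are increasing orthogonal projections; call their ranges $\mathcal H_k$. Define $\psi_k\in\mathcal H_k$ by
$$u_j=E_0[F_s|\mathcal G_{s,j-1}]-E_0[F_s|\mathcal G_{s,j}],\qquad v_j=E_0[F_t|\mathcal G_{j,t}]-E_0[F_t|\mathcal G_{j-1,t}].$$
Then $\|\psi_k\|^2$ is the sum of $W$ over generation $k$. We must show that $\|\psi_0\|\le2\|\psi_N\|$.

For a range of generations $I=[k,k+n)$, put
$$\mathcal B_I(\psi,\psi')=\sum E\big[(u_i-v_i)u_j'+(v_j-u_j)v_i'\big].$$
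The sum is over the pairs $i<j$ that share an interval of generation $k$ but not one of generation $k+n$. This form is additive in $I$.

(i) *One generation.* For $\psi\in\mathcal H_{k+1}$ and $\psi'\in\mathcal H_k$, we claim that
$$|\mathcal B_{\{k\}}(\psi,\psi')|\le2\delta\|\psi\|\|\psi'\|,\tag{A.7}$$
$$|\langle\psi_{k+1}-\psi_k,\psi'\rangle-\mathcal B_{\{k\}}(\psi_{k+1},\psi')|\le C\delta^2\|\psi_{k+1}\|\|\psi'\|.\tag{A.8}$$

Let $(s,t]$ be an interval of generation $k$ with midpoint $r$. Let $U$ and $V$ be the sums of $u_i$ and $v_i$ over its left half, and let $H$ be the sum of $u_j'$ over its right half. Then $H$ is $\mathcal G_{s,r}$-measurable, while $U$ and $V$ have zero $E_0$-mean given $\mathcal G_{s,r}$. So
$$E[(U-V)H]=E_0\big[\big((\pi_{s,s}-1)U-(\pi_{r,r}-1)V\big)H\big].$$
This identity, its mirror image and the Cauchy-Schwarz inequality give (A.7).

For $\psi=\psi_{k+1}$ we have $F_r-F_s=D+V-U$, where $D=E_0[F_r-F_s|\mathcal G_{s,r}]$. The $u$-components in $(s,t]$ contribute $E_0[DH]$ to the inner product in (A.8).

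The martingale property gives $E[DH']=E[(U-V)H']$ for every $\mathcal G_{s,r}$-measurable $H'$. Taking $H'=D$ yields $\|D\|\le2\delta(\|U\|+\|V\|)$. Now take $H'=H$ and use $|E[DH]-E_0[DH]|\le\delta\|D\|\|H\|$. The $v$-components are treated in the same way, with $F_r-F_t$ and $\mathcal G_{r,t}$. This proves (A.8).

(ii) *Many generations.* For $I=[k,k+n)$ and $\psi,\psi'\in\mathcal H_k$, we claim that
$$|\mathcal B_I(\psi,\psi')|\le C\delta\sqrt n\,\|\psi\|\|\psi'\|.\tag{A.9}$$
It suffices to work in one interval $(s,t]$ of generation $k$, with the symbols in $\mathcal G_{s,t}$ fixed. Merge its indices into the $2^n$ intervals of generation $k+n$. The $u$'s now depend only on the $A$'s, and the $v$'s only on the $B$'s.

For the mixed terms put
$$\Delta_{ij}=\pi_{i,j-1}-\pi_{i-1,j-1}-\pi_{i,j}+\pi_{i-1,j},\qquad\mu_i=\|v_i\|^2+\|u_i'\|^2,$$
and let $\mu=\sum\mu_i$ and $\mu_{ij}=\mu_i+\dots+\mu_j$. The term $v_iu_j'$ contributes $E_0[\Delta_{ij}v_iu_j']$. By independence, this is at most $\|\Delta_{ij}\|\sqrt{\mu_i\mu_j}$ in absolute value.

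For each $r$, the $\Delta_{ij}$ with $i\le r<j$ are orthogonal components of $\pi_{r,r}-1$. Their squared norms therefore sum to at most $\delta^2$. It follows that $\sum_{i<j}\|\Delta_{ij}\|^2\mu_{ij}\le2\delta^2\mu$. Also
$$\sum_{i<j}\frac{\mu_i\mu_j}{\mu_{ij}}\le\sum_i\mu_i\log\frac{\mu}{\mu_i}\le n\mu.$$
Cauchy-Schwarz bounds the total contribution by $\delta\sqrt{2n}\,\mu$. Rescaling $v$ and $u'$ to have equal norms gives the required product bound.

For the terms $u_iu_j'$, put $H_i=\sum_{j>i}u_j'$ and $\Delta_i=\pi_{s,i-1}-\pi_{s,i}$. Their total contribution is $\sum_iE_0[u_i\Delta_iH_i]$. We have $E_0[\sum_{i\le r}\Delta_i^2|\mathcal G_{s,r}]\le\delta^2$. Summation by parts against $\max_{j\ge i}H_j^2$, followed by Doob's inequality, gives
$$\sum_iE_0\Delta_i^2H_i^2\le\delta^2E_0\max_iH_i^2\le4\delta^2\sum_j\|u_j'\|^2.$$
Cauchy-Schwarz again gives the required bound. The remaining two kinds of terms are symmetric to these, which proves (A.9).

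(iii) *Summation.* The last step resembles the stochastic sewing argument of Lê (2020). Put
$$D_k=\Pi_k(\psi_{k+1}-\psi_k),\qquad D_I=\sum_{k\in I}D_k,\qquad M=\psi_N-D_{[0,N)}.$$
Then $\psi_k=\Pi_kM+D_{[0,k)}$. Let $\omega$ be the maximum of $\|D_I\|/\sqrt{|I|}$ over dyadic ranges $I\subset[0,N)$, and put $\Lambda=\|M\|+\omega\sqrt N$. We have $\|\psi_k\|\le C\Lambda$. Over any family of disjoint dyadic ranges $[k,k')$, we also have $\sum\|\psi_{k'}-\psi_k\|^2\le2\Lambda^2$.

Fix a unit vector $\psi'$. For a dyadic range $I$ starting at $k$, set $a_I=\mathcal B_I(\psi_k,\Pi_k\psi')$. By (A.9), $|a_I|\le C\delta\sqrt{|I|}\,\Lambda$. If $I$ has halves $I_1,I_2$ and midpoint $k'$, then (A.9) applied to $I_2$ gives
$$|a_{I_1}+a_{I_2}-a_I|\le C\delta\sqrt{|I|}\,\big(\|\psi_{k'}-\psi_k\|+\Lambda\|(\Pi_{k'}-\Pi_k)\psi'\|\big).$$
By Cauchy-Schwarz, these errors sum to at most $C\delta\sqrt{|I|}\,\Lambda$ over the subranges of $I$ of any one length. For single generations, (A.7) and (A.8) give
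$$|\langle D_k,\psi'\rangle-a_{\{k\}}|\le2\delta\|\psi_{k+1}-\psi_k\|+C\delta^2\Lambda.$$
The sum of these over $I$ obeys the same bound, since $\delta\sqrt N\le1$.

There are $O(\log N)$ lengths, so $\omega\le C\delta\Lambda\log N$. With $c$ small in the hypothesis, $\omega\sqrt N\le\Lambda/3$, that is, $\omega\sqrt N\le\|M\|/2$. Hence $\|\psi_N\|\ge\|M\|/2\ge\|\psi_0\|/2$. $\square$
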